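# Luck Beyond Correction? The Limits of Debiasing LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting noisy benchmark scores biases the score shown at each position of a leaderboard. Xu et al. (2026) remove the leading term of this rank-induced bias when the model pool and the task distribution are fixed. We ask whether it can be removed when the pool is large, keeping their model of $N$ independent bounded tasks and $J$ arbitrarily correlated models. We prove that it cannot. Once $J$ is a large enough power of $N$, every estimator of the true score at the median position has worst-case bias at least $(1-\varepsilon)\sqrt{\log J/(2N)}$, whatever its variance. The uncorrected score has bias at most $\sqrt{\log J/(2N)}$, so making no correction is asymptotically minimax, constant included. We then locate the boundary of this failure. If the covariance matrix of the models has rank at most $N^{1-\delta}$, a simple *swap correction* has bias $o(N^{-1/2})$ at every position, uniformly over all score gaps. If rank $N^{1+\delta}$ is allowed, no estimator does. The top of the leaderboard escapes the obstruction: the same correction removes the winner's curse under any covariance, even among $\exp(o(N^{1/5}))$ models.

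## 1. Introduction

A leaderboard decides which model to show at each position using the same tasks that produce the displayed score. At position 1, the resulting error is the winner's curse. Xu et al. (2026) call its counterpart at a general position *rank-induced bias*. They prove that an $m$-out-of-$N$ bootstrap reduces it to $o(N^{-1/2})$ at every position, under arbitrary correlation among models.

That guarantee is pointwise. The models and their score distribution stay fixed as $N$ grows, so any two models are either exactly tied or eventually far apart. The motivating leaderboards have growing pools and gaps comparable to the noise. One benchmark audited by Xu et al. already has 81 models and 50 tasks. It is therefore natural to ask whether *any* method can correct a large leaderboard, and whether the interior positions are just further instances of the winner's curse.

Earlier work does not settle either question. Putter and Rubinstein (1968) and Hirano and Porter (2012) rule out exact or locally asymptotic unbiasedness in fixed dimension. They leave open whether a noisier estimator can make the bias negligible. Simon and Simon (2013) and Tan et al. (2014) propose rank-wise bootstrap corrections for many means, and Berman et al. (2026) compare corrections for the winner. Lower bounds for algorithm evaluation cover cross-validation (Nachum et al., 2025) or black-box tests (Luo and Barber, 2024). To our knowledge, no earlier result shows that first-order ranking bias survives every estimator. Appendix C discusses further connections and credits the tools we use.

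**Contributions.** We show that correcting the winner and correcting the whole leaderboard are different problems.

- **A sharp impossibility theorem.** In the middle of a polynomially large leaderboard, no estimator improves appreciably on the worst-case bias of the raw score (Theorem 2.1). We build two worlds with exactly the same distribution of outcome matrices. The median score is almost maximally overstated in one and almost maximally understated in the other.
- **The threshold for correctability.** For such leaderboards, uniform bias $o(N^{-1/2})$ is attainable when the covariance has rank $N^{1-\delta}$ and unattainable when it may have rank $N^{1+\delta}$ (Theorems 2.2 and 2.3).
- **A correction that needs no tiers.** One estimator has finite-sample bias bounds for all gaps and all $J$. It corrects every position below the rank threshold, and the leading positions with no restriction on the covariance (Theorem 2.3).

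## 2. Model, Correction, and Theory

We adopt the sampling model of Xu et al. (2026). The task rows $Y_1,\dots,Y_N$ are i.i.d. from a distribution $P$ on $[0,1]^J$, with mean $\tau$ and covariance $\Sigma$. We assume $N\ge4$. Let $\hat\tau$ be the average row, and let $\hat\pi(k)$ be the model with the $k$-th largest average, with ties broken by index. The rank-induced bias is
$$b_N(k)=\mathbb E\big[\hat\tau_{\hat\pi(k)}-\tau_{\hat\pi(k)}\big].$$
Hoeffding's lemma bounds the expected maximum of the coordinates of $\pm(\hat\tau-\tau)$, which gives
$$|b_N(k)|\le\sqrt{\frac{\log J}{2N}}\qquad\text{for every }P\text{ and }k. \tag{1}$$

An estimator $T$ is any integrable, possibly randomized, function of the full outcome matrix. We study the least worst-case residual bias,
$$\mathcal B(N,J,k;d)=\inf_T\ \sup_{P:\ \operatorname{rank}\Sigma\le d}\big|\mathbb E_P[T-\tau_{\hat\pi(k)}]\big|.$$
We omit $d$ when the covariance is unrestricted. The *depth* of position $k$ is $\bar k=\min\{k,J+1-k\}$, and we write $\Lambda=\log(JN)$. Proofs are collected in Appendix B.

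### 2.1 The swap correction

Fix an integer $1\le p\le N/4$ and two disjoint sets $A,B$ of $p$ tasks each. Hold out the tasks in $A$ and count those in $B$ twice:
$$X^{A,B}=\sum_{i=1}^NY_i-\sum_{i\in A}Y_i+\sum_{i\in B}Y_i .$$
Let $\pi^{A,B}$ be the ranking by these totals. The corrected score evaluates the model at position $k$ on the held-out tasks:
$$\tilde\tau_p(k)=\operatorname*{average}_{(A,B)}\ \frac1p\sum_{i\in A}Y_{i,\pi^{A,B}(k)}. \tag{2}$$
The average may run over any nonempty collection of pairs chosen independently of the data. The doubled tasks keep the total weight at $N$, so the procedure imitates a ranking on the full benchmark.

### 2.2 Theoretical properties

We begin with the lower bound.

**Theorem 2.1 (Rank-induced bias cannot be reduced at deep positions).** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ such that, whenever $N^C\le\bar k\le e^{cN}$,*
$$\mathcal B(N,J,k)\ge(1-\varepsilon)\sqrt{\frac{\log\bar k}{2N}}. \tag{3}$$
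*Moreover, there are two priors over $P$ under which the outcome matrix has the same law, while the prior means of $b_N(k)$ differ by at least twice the right side of (3).*

At the median position, $\log\bar k\ge\log J-\log2$, so (3) matches (1). The two priors then produce biases near opposite ends of the range that (1) allows, and the data cannot reveal even the direction of the required adjustment. Because the two laws are identical, the bound covers estimators of arbitrarily large variance.

The argument has two parts. First, a task can carry a share of a secret that can be recovered from $N$ tasks. The shares do not reveal how the secret depends on the sampling errors in those same tasks. Second, sorting polynomially many models can reconstruct the secret and move the model that it names to position $k$. The secret names a lucky model in one world and an unlucky model in the other.

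The construction uses a covariance matrix of high rank. A rank slightly above $N$ already prevents first-order correction.

**Theorem 2.2 (Failure above rank $N$).** *There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1]$ there is $C$ such that, whenever $N\ge C$ and $\bar k\ge N^C$,*
$$\mathcal B(N,J,k;N^{1+\delta})\ge c_0N^{-1/2}.$$

Conversely, the swap correction succeeds if either the rank or the depth is small. The bounds below hold for the same estimator.

**Theorem 2.3 (Uniform guarantees for the swap correction).** *There is an absolute constant $C$ such that the following hold for every $P$, every $k$, and every $1\le p\le N/4$.*

*(a) The root mean squared error of $\tilde\tau_p(k)$ for $\tau_{\hat\pi(k)}$ is at most $\frac1{2\sqrt p}+C\sqrt{\Lambda/N}$.*

*(b) If $\operatorname{rank}\Sigma\le d$ with $d\ge1$, then*
$$\big|\mathbb E[\tilde\tau_p(k)-\tau_{\hat\pi(k)}]\big|\le C\,\frac{\Lambda\sqrt{pd}}{N}.$$

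*(c) For arbitrary $\Sigma$,*
$$\big|\mathbb E[\tilde\tau_p(k)-\tau_{\hat\pi(k)}]\big|\le C\left(\frac{\bar k^{2}\Lambda\sqrt p}{N}+\frac{\bar k^{9/4}\Lambda^{5/4}}{N^{3/4}}\right).$$

Part (b) rests on an entropy bound. In low rank, the comparisons among models retain little information about any one task, so a repeated task affects the ranking almost as a new task would. Part (c) rests on the convexity of the maximum, a property that interior order statistics lack.

## 3. Consequences Across Leaderboard Regimes

Together, the theorems describe leaderboards of polynomial size.

**Corollary 3.1.** *Fix $\varepsilon,\delta\in(0,1/9)$ and a sufficiently large $\alpha=\alpha(\varepsilon,\delta)$. Let $J=\lfloor N^\alpha\rfloor$ and $k_*=\lceil J/2\rceil$. As $N\to\infty$, the least worst-case bias is as follows.*

| Position | Covariance | Least worst-case bias |
|---|---|---|
| $k_*$ | arbitrary | between $(1-\varepsilon)\sqrt{\log J/(2N)}$ and $\sqrt{\log J/(2N)}$ |
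| $k_*$ | rank $\le N^{1+\delta}$ | at least $c_0N^{-1/2}$ |
| every $k$ | rank $\le N^{1-\delta}$ | $o(N^{-1/2})$ |
| $\bar k\le N^{1/9-\delta}$ | arbitrary | $o(N^{-1/2})$ |

The first two rows follow from (1) and Theorems 2.1 and 2.2. The last two follow from Theorem 2.3 with $p=\lceil N^{\delta/2}\rceil$ and $p=\lceil\sqrt N\rceil$, respectively. They hold for every $\alpha>0$, and the estimator is consistent in both cases.

Since $\operatorname{rank}\Sigma\le J$, every position can be corrected uniformly when $J=o(N/\log^2N)$. For the winner, the choice $p=\lceil\sqrt N\rceil$ gives bias $o(N^{-1/2})$ whenever $\log J=o(N^{1/5})$. If $J$ is polynomial in $N$, the choice $p\approx N/\log^3N$ gives the winner bias $o(N^{-1/2})$ and root mean squared error $O(N^{-1/2}\log^{3/2}N)$.

## 4. Conclusion

Independent bounded tasks suffice to remove the winner's curse from a very large model pool. They do not suffice to remove rank-induced bias from the rest of the leaderboard. A uniform guarantee for all positions needs an additional assumption, such as a limit on the number of models or on the number of directions in which their scores vary. For the latter, the critical number is $N^{1+o(1)}$.

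**Scope and Limitations.** The lower bounds are worst-case statements about distributions that depend on $N$. They are consistent with the pointwise theorem of Xu et al. (2026), and they do not show that any existing benchmark behaves this way. Their exponents are large and have not been optimized. The constructions use graded scores in $[0,1]$, and we do not know whether they extend to pass/fail outcomes. We determine the critical exponent for the covariance rank, but not for the number of models or the depth. The swap correction can increase variance, and we have not evaluated it empirically.

---

**Guide to the appendices.** Appendix A illustrates the lower bounds informally. Appendix B contains the proofs, and Appendix C extends the discussion of related work.

## Appendix A. Intuition from a Two-Candidate Example

Suppose that a hidden sign $\sigma$ determines which of two candidates is better, by a margin of order $N^{-1/2}$. Along with their scores, we observe a recommendation $D$. In one world, $D=\sigma$. In the other, $D$ is a fresh draw from the posterior of $\sigma$ given the scores. The observations have the same law in both worlds. Yet the recommended candidate is always the better one in the first world, and only sometimes in the second.

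In the second world, $D$ depends on the whole sample, which seems to conflict with independent tasks. Interpolation resolves the conflict. Fix a polynomial $f(X)=aX^N+sX^{N-1}+\cdots$ over a finite field, with uniform lower coefficients, and let each task report a random pair $(x_i,f(x_i))$. About $(a,s)$, a sample of $N$ distinct pairs reveals exactly the top coefficient of its interpolant, which is $s+a\sum_ix_i$. This quantity is a constant if $a=0$ and depends on the sample otherwise. Nothing else in the sample separates the two cases.

## Appendix B. Proofs of the Main Results

The lower bounds use a finite task space $\Omega$. A *world* is a prior over distributions $\mu$ on $\Omega$. Given $\mu$, the tasks $\omega=(\omega_1,\dots,\omega_N)$ are i.i.d. from $\mu$. We write $\mu(u)$ for the mean of $u$ under $\mu$, and $\mathbb E_+,\mathbb E_-$ for expectations in two worlds.

### B.1 A ranking can execute a selection rule

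A *selector of size $(G,R,W)$*, for positive integers $G,R,W$, consists of

- maps $\ell_a:\Omega\to\{0,\dots,R\}$ and $g_a:\{0,\dots,NR\}\to\{0,\dots,W\}$ for $1\le a\le G$, and
- candidates $u_0,\dots,u_{GW}:\Omega\to\{0,1\}$, not necessarily distinct.

It selects the candidate $u_H$, where
$$H=\sum_{a=1}^Gg_a(L_a),\qquad L_a=\sum_{i=1}^N\ell_a(\omega_i).$$
Write $U_h=\sum_iu_h(\omega_i)$.

**Lemma B.1 (From selectors to leaderboards).** *Let $\rho\in(0,1/2]$, $N\ge1/\rho$, and $\kappa=1/(1+4\rho)$. Suppose that two worlds give $\omega$ the same law. Let $\beta$ be the probability that $|U_h-N/2|>\rho N$ for some $h$. If $\bar k\ge9NGRW$, there is a map $y:\Omega\to[0,1]^J$ such that the leaderboard $Y_i=y(\omega_i)$ satisfies*
$$\mathbb E_+b_N(k)-\mathbb E_-b_N(k)\ \ge\ \kappa\big(\mathbb E_-\mu(u_H)-\mathbb E_+\mu(u_H)\big)-2\beta. \tag{4}$$
*Each coordinate of $y$ is an affine function of a single $\ell_a$ or $u_h$. Over the resulting distributions $P$, every estimator has worst-case absolute bias at least half the left side of (4).*

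*Proof.* Call a model's total score minus $N/2$ its *excess*. Call the interval $(-1/(8R),0)$ the *band*.

*1. Models that count.* For each $a$ and each $t\in\{1,\dots,NR\}$, put $\Delta=g_a(t)-g_a(t-1)$. Include $|\Delta|$ copies of the model
$$\frac12-\frac{\operatorname{sign}\Delta}{2R}\Big(\ell_a-\frac{t-1/2}{N}\Big).$$
Its scores lie in $[0,1]$, and its excess has absolute value at least $1/(4R)$. The number of these copies with positive excess is $\max\{\Delta,0\}-\Delta\mathbf 1\{L_a\ge t\}$. Summing over $t$ and $a$, the number of counting models with positive excess is a constant minus $H$. All other counting models lie below the band.

*2. Models that carry the candidates.* Choose $\zeta>0$ with $\zeta(GW+1)<1/(8R)$. For each $h\in\{0,\dots,GW\}$ and each integer $v$ with $|v-N/2|\le\rho N$, include
$$y_{h,v}=\frac12+\kappa\Big(u_h-\frac vN\Big)-\frac{\zeta(h+1)}N,\qquad y'_{h,v}=\frac12-\kappa\Big(u_h-\frac{v+1/2}N\Big).$$
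Since $\kappa\ge1/3$ and $1/N\le\rho$, both differ from $1/2$ by at most $\kappa(1/2+2\rho)=1/2$. Their excesses are $\kappa(U_h-v)-\zeta(h+1)$ and $\kappa(v+1/2-U_h)$, and exactly one of the two is positive. The other lies below the band, unless $v=U_h$. In that case $y_{h,v}$ lies in the band, with excess $-\zeta(h+1)$.

*3. The model at position $k$.* Let $\mathcal E$ be the event that $|U_h-N/2|\le\rho N$ for all $h$. On $\mathcal E$, the band contains exactly the models $y_{h,U_h}$, ranked in the order $h=0,1,\dots$. The number of models above the band is $k_0-1-H$ for a constant $k_0$. Position $k_0$ is therefore held by $y_{H,U_H}$, with no tie.

We have used $J_0\le GNRW+2(GW+1)(N+1)\le9NGRW\le\bar k$ models, and $1\le k_0\le J_0$. Add $k-k_0\ge0$ models that always score 1, and $J-J_0-k+k_0\ge0$ models that always score 0. On $\mathcal E$ we now have
$$\tau_{\hat\pi(k)}=\kappa\,\mu(u_H)+\Big(\frac12-\frac{\kappa U_H+\zeta(H+1)}N\Big).$$

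*4. Comparing the worlds.* The term in parentheses and the event $\mathcal E$ depend only on $\omega$. That term therefore cancels between the worlds. Since $\tau_{\hat\pi(k)}$ and $\kappa\mu(u_H)$ lie in $[0,1]$, the difference $\mathbb E_-\tau_{\hat\pi(k)}-\mathbb E_+\tau_{\hat\pi(k)}$ is at least the right side of (4). The data take finitely many values and have the same law in both worlds, so every estimator satisfies $\mathbb E_+T=\mathbb E_-T$. Hence
$$\mathbb E_+[T-\tau_{\hat\pi(k)}]-\mathbb E_-[T-\tau_{\hat\pi(k)}]=\mathbb E_-\tau_{\hat\pi(k)}-\mathbb E_+\tau_{\hat\pi(k)}.$$
Taking $T=\hat\tau_{\hat\pi(k)}$ proves (4). Taking a general $T$ proves the last claim. ∎

### B.2 Independent tasks can share a function of the sample

Let $\mathcal Z$ be a finite set of labels, and let $\lambda_1,\dots,\lambda_m:\mathcal Z\to\{0,\dots,R_0\}$. Put $M=NR_0+1$, and let $q>M$ be a prime. Given functions $F_l:\{0,\dots,NR_0\}\to\mathbb F_q$ and labels $z_1,\dots,z_N$, define
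$$S_l=\sum_i\lambda_l(z_i),\qquad D=\sum_{l=1}^mF_l(S_l).$$

**Lemma B.2 (Sharing).** *For any $F_1,\dots,F_m$, one can draw a key without seeing the labels, and then draw each task's share from its own label and the key, independently and by a common rule. The shares lie in a fixed finite set, and for every label sequence the following hold.*

*(a) The joint law of the $N$ shares, averaged over the key, depends on $F_1,\dots,F_m$ only through $D$.*

*(b) With probability at least $1-4N^2mM/(q-1)$,*
$$D=\sum_ag_a\Big(\sum_i\ell_a(\mathrm{share}_i)\Big)\quad\text{in }\mathbb F_q .$$
*The sum has at most $mMq$ terms, and each $\ell_a$ takes values in $\{0,\dots,6Nq^2\}$. The maps $\ell_a,g_a$ depend on neither the key nor the $F_l$.*

*Proof.* *1. Construction.* A Vandermonde matrix with distinct nodes is invertible, so we can write $F_l(t)=\sum_{b=1}^Mw_{lb}\,b^t$ for $0\le t<M$. The key consists of one polynomial over $\mathbb F_q$ for each pair $(l,b)$:
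$$f_{lb}(X)=-w_{lb}X^{2N}+\sum_{j=1}^{2N-1}c_{lbj}X^j+s_{lb}.$$
The coefficients $c_{lbj}$ and $s_{lb}$ are uniform subject to $\sum_{l,b}s_{lb}=0$. Independently for each $(l,b)$, a task with label $z$ draws $x$ uniformly from $\mathbb F_q^\times$ and sets $x'=b^{\lambda_l(z)}/x$. Its share records $(x,x',f_{lb}(x),f_{lb}(x'))$ for every $(l,b)$.

*2. What the shares reveal.* Condition on all evaluation points, whose law does not involve the $F_l$. Let $A_{lb}$ be the monic polynomial whose roots, with multiplicity, are the $2N$ points used for $(l,b)$. Then $A_{lb}(0)=b^{S_l}$. The polynomial $r_{lb}=f_{lb}+w_{lb}A_{lb}$ has degree below $2N$ and agrees with $f_{lb}$ at those points. Also,
$$\sum_{l,b}r_{lb}(0)=\sum_{l,b}w_{lb}b^{S_l}=D.$$
The family $(r_{lb})$ is a translate of the key. It is thus uniform among all families of degree below $2N$ whose constant terms sum to $D$. This proves (a).

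*3. Decoding.* Two given points for the same $(l,b)$ coincide with probability at most $2/(q-1)$. With the probability stated in (b), each polynomial therefore has $2N$ distinct points. In that case Lagrange interpolation gives
$$r_{lb}(0)=\sum_\xi f_{lb}(\xi)\prod_{\xi'\ne\xi}\frac{\xi'}{\xi'-\xi},$$
where $\xi$ and $\xi'$ range over the points used.

Fix $(l,b)$ and any $\xi\in\mathbb F_q^\times$. For one task, let $\ell'$ be the sum of its recorded values at points equal to $\xi$, read as integers in $[0,q)$. Let $\ell''$ be the sum of the discrete logarithms of $\xi'/(\xi'-\xi)$ over its points $\xi'\neq\xi$, taken to a fixed generator $g$. Both are integers in $[0,2q)$. The Lagrange term for $\xi$ equals $(\sum_i\ell'_i)\,g^{\sum_i\ell''_i}$, and this expression vanishes if $\xi$ is unused. Both totals can be read from the total of $\ell=\ell'+2Nq\,\ell''\le6Nq^2$. Indexing the terms by $a=(l,b,\xi)$ proves (b). ∎

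### B.3 The sharp lower bound

*Proof of Theorem 2.1.* Fix a small $\eta\in(0,1/10)$. Let $a_K$ be the expected maximum of $K$ independent standard normals, and choose $K\ge3$ with $a_K\ge(1-\eta)\sqrt{2\log K}$. The constant $c\le\eta^2$ will be small in terms of $\eta$ and $K$. Let $m\ge1$ be an integer with $K^m\le e^{cN}$, to be chosen in step 5. The hypothesis $N^C\le e^{cN}$ lets us assume that $N$ is large.

*1. Labels and candidates.* Draw $\theta_{lr}$, for $l\le m$ and $r\le K$, independently and uniformly from $[1/2-\eta,1/2+\eta]$. A label consists of a uniform block index $l$ and independent bits $z^{(r)}\sim\mathrm{Bernoulli}(\theta_{lr})$ for $r\le K$.

For each $\iota\in\{1,\dots,K\}^m$, define the candidate that scores $z^{(\iota_l)}$ on a task from block $l$. Its true mean is $m^{-1}\sum_l\theta_{l\iota_l}$. Its *code* is the integer $\sum_lK^{l-1}(\iota_l-1)\in[0,K^m)$.

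Let $n_l$ be the number of tasks in block $l$, and let $S_{lr}$ be the total of bit $r$ over them. Given the labels, the $\theta_{lr}$ are independent, with continuous posterior distribution functions $\Psi(\cdot\mid n_l,S_{lr})$. Thus the variables $V_{lr}=\Psi(\theta_{lr}\mid n_l,S_{lr})$ are i.i.d. uniform and independent of the labels. Set
$$I_l^+=\arg\min_rV_{lr},\qquad I_l^-=\arg\max_rV_{lr}.$$
Each of $I^+$ and $I^-$ is exactly uniform on $\{1,\dots,K\}^m$ and independent of the labels.

*2. The two choices have different true means.* Let $\Gamma(n)=\mathbb E[\theta_{lI_l^-}-\theta_{lI_l^+}\mid n_l=n]$. The locations of the largest and smallest $V_{lr}$ are each uniform, and are independent of the values $V_{\max}$ and $V_{\min}$. Hence
$$\Gamma(n)=\mathbb E\big[\Psi^{-1}(V_{\max}\mid n,S)-\Psi^{-1}(V_{\min}\mid n,S)\big].$$
Here $\theta$ follows the prior, $S\sim\mathrm{Bin}(n,\theta)$, and $(V_{\max},V_{\min})$ is independent of both. The integrand is nonnegative.

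The posterior is $\mathrm{Beta}(S+1,n-S+1)$ conditioned on the prior interval. Realize $S$ along one Bernoulli sequence. Almost surely $S/n\to\theta$, an interior point of that interval, so the conditioning event has probability tending to one. By asymptotic normality of the beta distribution, $\sqrt n$ times the integrand converges almost surely to
$$\sqrt{\theta(1-\theta)}\,\big(\Phi^{-1}(V_{\max})-\Phi^{-1}(V_{\min})\big),$$
where $\Phi$ is the standard normal distribution function. Fatou's lemma gives $\liminf_n\sqrt n\,\Gamma(n)\ge a_K\sqrt{1-4\eta^2}$.

Now $n_l\sim\mathrm{Bin}(N,1/m)$ and $N/m\ge1/c$. For small $c$, Chebyshev's inequality places $n_l$ within a factor $1\pm\eta$ of $N/m$ with probability at least $1-\eta$. Since $\Gamma\ge0$, it follows that
$$\mathbb E\,\frac1m\sum_l\big(\theta_{lI_l^-}-\theta_{lI_l^+}\big)=\mathbb E\,\Gamma(n_1)\ge(1-O(\eta))\sqrt{\frac{2m\log K}{N}}, \tag{5}$$
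with an absolute implied constant.

*3. The two worlds.* Let $D^\pm$ be the code of $I^\pm$. Define
$$\lambda_l=\mathbf 1\{\text{block}=l\}\Big(1+\sum_rz^{(r)}(N+1)^r\Big)\le R_0:=(N+1)^{K+1}.$$
The base-$(N+1)$ digits of the total of $\lambda_l$ are $n_l,S_{l1},\dots,S_{lK}$. For fixed $\theta$, the code $D^\pm$ is therefore a sum over $l$ of functions of these totals. Modulo any prime $q>M=NR_0+1$, it has the form required by Lemma B.2.

Put $q_0=8N^5M$. By the prime number theorem, $[q_0,2q_0]$ contains at least $N$ primes. Take primes from this interval until their product $Q$ reaches $K^m$. At most $N$ are needed, and $Q\le2q_0K^m$.

In world $\pm$, draw $\theta$ and then, independently for each prime $q$, a key for $D^\pm\bmod q$. A task consists of a label and its shares for all these primes. Given $\theta$ and the keys, the tasks are i.i.d., and their common distribution is $\mu$.

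By Lemma B.2(a), the law of the shares given $\theta$ and the labels depends only on the labels and $D^\pm$. By step 1, the pair (labels, $D^\pm$) has the same law in both worlds. Hence $\omega$ has the same law in both worlds.

*4. The selector.* For each prime $q$, choose an integer $e_q$ that is $1$ modulo $q$ and $0$ modulo the other primes. Read each decoding map $g_a$ for $q$ as an integer, and replace it by $e_qg_a\bmod Q$. Let $H$ be the integer sum of all these terms over all primes.

By Lemma B.2(b) and the Chinese remainder theorem, $H\equiv D^\pm\pmod Q$ except with probability at most $4N^4M/(q_0-1)\le1/N$. Let $u_h$ be the candidate with code $h\bmod Q$, or any candidate if no such code exists. This selector has $G\le2N^2Mq_0$, $R\le24Nq_0^2$, and $W=Q$. Therefore
$$9NGRW\le N^{C_1}K^m$$
for a constant $C_1$ that depends only on $K$.

*5. Conclusion.* Choose $m=\lfloor(\log\bar k-C_1\log N)/\log K\rfloor$. Then $9NGRW\le\bar k$ and $K^m\le e^{cN}$. If $C$ is large, we also have $m\log K\ge(1-\eta)\log\bar k$.

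Apply Lemma B.1 with $\rho=2\eta$. Every candidate has mean within $\eta$ of $1/2$, so Hoeffding's inequality gives $\beta\le2K^me^{-2\eta^2N}\le2e^{-\eta^2N}$. By (4) and (5),
$$\mathbb E_+b_N(k)-\mathbb E_-b_N(k)\ge(1-O(\eta))\sqrt{\frac{2\log\bar k}{N}}-\frac2N-4e^{-\eta^2N}.$$
The last two terms are negligible for large $N$. Taking $\eta$ small in terms of $\varepsilon$ proves both claims. ∎

### B.4 The lower bound at rank $N^{1+\delta}$

The rank of the preceding construction is large because every possible evaluation point has its own counting models. We now group the points into clusters and decode one cluster at a time.

*Proof of Theorem 2.2.* Take $N$ large in terms of $\delta$. Let $q\in[N^3,2N^3]$ be prime, and write $\chi(x)=e^{2\pi\mathrm ix/q}$. Put $\gamma=N^{-1/2}$ and $\Delta=\frac12\tanh(\gamma/2)\in[\gamma/5,\gamma/4]$.

Draw a uniform sign $\sigma$. The labels are i.i.d. bits $z_i\sim\mathrm{Bernoulli}(1/2+\sigma\Delta)$, with total $S$. Given the labels, the posterior probability of $\sigma$ is proportional to $e^{\sigma\gamma(S-N/2)}$.

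*1. A recommendation that is linear in $S$.* Let $I$ be the set of integers within $\sqrt N$ of $N/4$, and put $\phi_\sigma(j)=e^{-\sigma\gamma(j-N/4)}\mathbf 1_I(j)$. Define
$$\alpha_\sigma(j)=\frac{\sigma\,(\phi_\sigma*\phi_\sigma)(j)}{e^2|I|}=\frac{\sigma e^{-\sigma\gamma(j-N/2)}(\mathbf 1_I*\mathbf 1_I)(j)}{e^2|I|}.$$
This function is supported in $[0,N]$, so we may regard it as a function on $\mathbb Z/q$. It has three properties.

First, $\mathbb E[\alpha_\sigma(S)\mid\text{labels}]=0$, by the form of the posterior.

Second, $\mathbb E[\sigma\alpha_\sigma(S)]\ge1/(6e^3)$. Indeed, $\sigma\alpha_\sigma\ge0$ everywhere. Since $\mathbb E(S-N/2)^2\le5N/16$, the event $|S-N/2|\le\sqrt N$ has probability above $1/2$. On this event the exponential factor is at least $e^{-1}$ and $(\mathbf 1_I*\mathbf 1_I)(S)\ge|I|/3$.

Third, write $\alpha_\sigma(j)=\sum_{a\in\mathbb F_q}\hat\alpha_\sigma(a)\chi(aj)$. By the convolution theorem and Parseval's identity,
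$$\sum_a|\hat\alpha_\sigma(a)|=\frac{\sum_j\phi_\sigma(j)^2}{e^2|I|}\le1.$$

The third property lets us choose a probability vector $\nu_\sigma$ with $\nu_\sigma(a)\ge|\hat\alpha_\sigma(a)|$. In world $\pm$, given $\sigma$ and independently of the labels, draw $(a,s)\in\mathbb F_q^2$ with probability
$$\frac1q\Big(\nu_\sigma(a)\mp\operatorname{Re}\big[\hat\alpha_\sigma(a)\chi(-s)\big]\Big).$$
These numbers are nonnegative and sum to one. Put $D=s+aS$. Substituting $s=x-aS$ and summing over $a$ gives
$$\Pr\nolimits_\pm(D=x\mid\sigma,\text{labels})=\frac1q\Big(1\mp\alpha_\sigma(S)\cos\frac{2\pi x}q\Big). \tag{6}$$
By the first property, $D$ is uniform and independent of the labels in both worlds.

Let $u_h=z$ if $\cos(2\pi h/q)>0$, and $u_h=1-z$ otherwise. The true mean of $u_h$ is $\frac12+\sigma\Delta\operatorname{sign}\cos(2\pi h/q)$. The average of $|\cos(2\pi x/q)|$ over $x$ is at least the average of its square, which is $1/2$. By (6) and the second property,
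$$\mathbb E_-\mu(u_D)-\mathbb E_+\mu(u_D)\ge\frac{\Delta}{6e^3}. \tag{7}$$

*2. Sharing $D$.* Put $n=\lfloor N^{1+\delta}/4\rfloor$, $M=\lceil2/\delta\rceil$, and $\mathcal R=\mathbb F_q[t]/(t^M)$. Given $(a,s)$, draw
$$f(X)=aX^{2N}+\sum_{j<2N}f_jX^j\in\mathcal R[X],$$
with the $f_j$ uniform subject to $f_{2N-1}\equiv s\pmod t$. A task with label $z$ draws $c$ uniformly from $\{1,\dots,n\}$ and $w,w'$ uniformly from $\mathbb F_q$. It records its label, the points $c+tw$ and $(z-c)+tw'$, and the values of $f$ at both points. Given $(\sigma,f)$, the tasks are i.i.d.

Let $A$ be the product of $X-\xi$ over the $2N$ points $\xi$. These points sum to $S$ modulo $t$. Hence $r=f-aA$ has degree below $2N$, and its coefficient of $X^{2N-1}$ is congruent to $D$ modulo $t$. Given $(\sigma,a,s)$, the labels, and the points, $r$ is uniform among such polynomials. It agrees with $f$ at every recorded point. The law of $\omega$ is therefore determined by the law of (labels, $D$), which is the same in both worlds.

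*3. Decoding by clusters.* The *cluster* of a point is its constant term. It lies in $\{-n,\dots,n\}$, and these values are distinct modulo $q$. Call the sample *good* if all points are distinct and no cluster holds more than $M$ of them.

A task places at most one point in a given cluster, and does so with probability at most $1/n$. The sample thus fails to be good with probability at most
$$(2n+1)(N/n)^{M+1}+2N^2/q=O_\delta(1/N).$$

On a good sample, lift the coefficients of $r$ to $\mathbb F_q[t]$, and view each point $c+tw$ as an element of $\mathbb F_q[t]$. Lagrange interpolation in the field of Laurent series $\mathbb F_q((t))$ gives
$$D=\sum_cD_c,\qquad D_c=[t^0]\sum_{\xi\text{ in cluster }c}\frac{r(\xi)}{\prod_{\xi'\ne\xi}(\xi-\xi')},$$
where $[t^0]$ extracts the constant coefficient.

Split each denominator into a near factor, from the cluster of $\xi$, and a far factor, from the other clusters. The near factor vanishes to order at most $M-1$ in $t$, and the far factor is a unit power series. Consequently, $D_c$ is determined by the points in cluster $c$, their recorded values, and their far factors modulo $t^M$.

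*4. One sum per cluster.* Encode each possible (point, value) pair in cluster $c$ as an integer in $[1,q^{M+1}]$. There are at most $M$ such pairs in a good sample. By Newton's identities, the first $M$ power sums of their codes determine them.

For the far factors, consider
$$B_c=\prod_{\xi'\text{ outside cluster }c}(c+x-\xi')\ \in\ \mathbb F_q[t,x]/(t,x)^M.$$
Substituting $x=tw$ gives the far factor of the point $c+tw$ modulo $t^M$. Every factor of $B_c$ is a unit. The unit group of this ring is the product of the cyclic group $\mathbb F_q^\times$ and an abelian group of order $q^{M(M+1)/2-1}$. It therefore has a generating set of at most $M^2$ elements, each of order below $q^{M^2}$. Write each task's contribution to $B_c$ as a product of powers of these generators. Then $B_c$ is determined by the totals of the exponents.

Thus, on good samples, $D_c$ is a function of at most $M^2+M$ sums of task-level integers in $[0,q^{M^2+M}]$. Pack these integers as digits in base $Nq^{M^2+M}+1$ into one map $\ell_c$. Then $D_c=g_c(\sum_i\ell_c(\omega_i))$ on good samples, for a fixed map $g_c$ with values in $\{0,\dots,q-1\}$.

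*5. Conclusion.* We have built a selector with $G=2n+1$ and $9NGRW\le N^{C}$, where $C$ depends only on $\delta$. On good samples $H\equiv D\pmod q$, so $u_H=u_D$.

Apply Lemma B.1 with $\rho=1/2$, for which $\kappa=1/3$ and $\beta=0$. Every model is an affine function of $z$ or of one $\ell_c$, so $\operatorname{rank}\Sigma\le2n+2\le N^{1+\delta}$. By (7), every estimator has worst-case bias at least $\Delta/(36e^3)-O_\delta(1/N)$. This exceeds $c_0N^{-1/2}$ for large $N$. ∎

### B.5 The swap correction

In this subsection, $C$ and $c$ denote positive absolute constants. Let $X^{(1)}=\sum_iY_i$, and let $X^{(2)}=X^{A,B}$ for one pair $(A,B)$. We first compare the winners under these two totals.

**Lemma B.3 (Stability of the winner's true score).** *For any measurable maximizers $j_1$ of $X^{(1)}$ and $j_2$ of $X^{(2)}$,*
$$|\mathbb E\tau_{j_1}-\mathbb E\tau_{j_2}|\le C\big(\Lambda\sqrt p/N+\Lambda^{5/4}N^{-3/4}\big).$$

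*Proof.* We may assume $\Lambda\le N$, since the bound is otherwise trivial. Number the tasks outside $A\cup B$ as $1,\dots,n$, where $n=N-2p\ge N/2$. Put $Z=\sum_{i\le n}(Y_i-\tau)$.

Let $f(x)=\log\sum_je^{x_j}$ and $w=\nabla f$. Then $|f(x)-\max_jx_j|\le\Lambda$, and
$$v^\top\nabla^2f(x)\,v=\tfrac12\sum_{j,h}w_j(x)w_h(x)(v_j-v_h)^2.$$
Moving $x$ by at most 2 in the maximum norm changes each $w_j(x)$ by a factor of at most $e^4$. Define
$$\sigma_{jh}^2=\operatorname{Var}(Y_{1j}-Y_{1h}),\qquad V(x)=\sum_{j,h}w_j(x)w_h(x)\sigma_{jh}^2.$$

*1. Average curvature.* Let $\xi$ be independent of $Y_1,\dots,Y_n$, and put $X=Z+\xi$. Form $X'$ by replacing $Y_1$ with an independent copy $Y'$. By symmetry,
$$\mathbb E[Z\cdot w(X)]=\tfrac n2\,\mathbb E\big[(Y_1-Y')\cdot(w(X)-w(X'))\big].$$
Integrate the Hessian from $X'$ to $X$, and compare its weights with those at $X-Y_1$. The latter point is independent of $(Y_1,Y')$, so the right side is at least $cn\,\mathbb EV(X-Y_1)$. This in turn is at least a constant multiple of $n\,\mathbb EV(X)$. The left side is at most $\mathbb E\max_jZ_j\le\sqrt{n\Lambda/2}$. Hence
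$$\mathbb EV(Z+\xi)\le C\sqrt{\Lambda/N}. \tag{8}$$

*2. Curvature in the direction of $\tau$.* For $t\in[N/2,3N/2]$, put $X=Z+t\tau$ and $F(t)=\mathbb Ef(X)$. With $w=w(X)$,
$$F''(t)=\tfrac12\mathbb E\sum_{j,h}w_jw_h(\tau_j-\tau_h)^2,\qquad t^2(\tau_j-\tau_h)^2\le2(X_j-X_h)^2+2(Z_j-Z_h)^2.$$
Since $X_j-X_h=\log w_j-\log w_h$, we have
$$\sum_{j,h}w_jw_h(X_j-X_h)^2\le2\sum_jw_j\log^2w_j\le C\Lambda^2.$$
By Bernstein's inequality, $(Z_j-Z_h)^2\le C(N\Lambda\sigma_{jh}^2+\Lambda^2)$ for all pairs, except on an event of probability at most $N^{-2}$. On that event we use $(\tau_j-\tau_h)^2\le1$. With (8), this gives
$$0\le F''(t)\le CN^{-2}\big(\Lambda^2+N\Lambda\sqrt{\Lambda/N}\big)\le C(\Lambda/N)^{3/2}. \tag{9}$$

*3. From values to slopes.* For $a\in\{1,2\}$, let $G_a(t)=\mathbb E\max_j\big(X^{(a)}_j+(t-N)\tau_j\big)$. The vector being maximized is $Z+t\tau$ plus at most $2p$ independent centered terms, each equal to $Y_i-\tau$ or $2(Y_i-\tau)$. Add these terms one at a time. By Taylor's formula and (8), each changes $\mathbb Ef$ by at most $C\sqrt{\Lambda/N}$. Thus
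$$|G_a(t)-F(t)|\le C\epsilon,\qquad\epsilon:=\Lambda+p\sqrt{\Lambda/N}.$$
The function $G_a$ is convex, and $\mathbb E\tau_{j_a}$ is a subgradient at $t=N$. It therefore lies between the difference quotients of $G_a$ over $[N-h,N]$ and $[N,N+h]$. For $0<h\le N/2$, (9) now yields
$$|\mathbb E\tau_{j_a}-F'(N)|\le C\epsilon/h+Ch(\Lambda/N)^{3/2}.$$
Choose $h=\frac13\sqrt\epsilon\,(N/\Lambda)^{3/4}$. This is at most $N/2$ because $\epsilon\le2\sqrt{N\Lambda}$ and $\Lambda\ge1$. The right side becomes $C\sqrt\epsilon\,(\Lambda/N)^{3/4}$, which gives the claim. ∎

*Proof of Theorem 2.3.* By linearity and the triangle inequality in $L^2$, it suffices to treat one pair $(A,B)$. Let $\pi_a$ be the ranking by $X^{(a)}$, so that $\pi_1=\hat\pi$. The tasks in $A$ are independent of $\pi_2$. The residual bias is therefore
$$\mathbb E\tau_{\pi_2(k)}-\mathbb E\tau_{\pi_1(k)}. \tag{10}$$

*1. Part (a).* Let $\tau_{(k)}$ be the $k$-th largest true mean. Order statistics are 1-Lipschitz in the maximum norm, so
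$$|\tau_{\pi_a(k)}-\tau_{(k)}|\le2\|X^{(a)}/N-\tau\|_\infty. \tag{11}$$
By Hoeffding's inequality, the right side has $L^2$ norm at most $r:=C\sqrt{\Lambda/N}$ and exceeds $r$ with probability at most $1/N$. Given $\pi_2$, the held-out average has mean $\tau_{\pi_2(k)}$ and variance at most $1/(4p)$. These bounds prove (a).

*2. A short summary of the totals.* Let $S=\sum_{i\notin A}Y_i$, $U_A=\sum_{i\in A}Y_i$, and $U_B=\sum_{i\in B}Y_i$. Then $X^{(1)}=S+U_A$ and $X^{(2)}=S+U_B$.

For each pair $j<h$, cut the real line at the quantiles of $U_{A,h}-U_{A,j}$ of orders $i/(J^2N)$, for $1\le i<J^2N$. Every resulting open interval has probability at most $1/(J^2N)$. Let $\Xi$ record the sign of $S_j-S_h-t$ for every pair and each of its cut points $t$.

The vector $S$ lies almost surely in an affine space of dimension at most $d$. On such a space, $L$ affine functions have at most $\sum_{i\le d}2^i\binom Li\le(2L+1)^d$ sign patterns. Here $L\le J^4N$, so the entropy of $\Xi$ is at most $Cd\Lambda$.

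*3. Part (b).* The tasks outside $A$ contain at least $N/(2p)$ disjoint blocks of size $p$. The block sums are independent, so their mutual informations with $\Xi$ add up to at most the entropy of $\Xi$. By symmetry, $I(U_B;\Xi)\le Cpd\Lambda/N$. Since $U_A$ is a copy of $U_B$ that is independent of $\Xi$, Pinsker's inequality gives
$$\mathrm{TV}\big((\Xi,U_B),(\Xi,U_A)\big)\le C\sqrt{pd\Lambda/N}.$$

Call $(\Xi,u)$ *ambiguous* if, for some pair $j<h$, the numbers $u_h-u_j$ and $S_j-S_h$ lie in the same open interval. This property depends only on $(\Xi,u)$. An unambiguous pair determines every comparison in $S+u$, including ties, and hence the ranking. The pair $(\Xi,U_A)$ is ambiguous with probability at most $1/N$.

For a set $E$ of models, consider the unambiguous pairs that place a member of $E$ at position $k$. Comparing their probability under the two laws gives
$$\Pr\{\pi_2(k)\in E\}\ge\Pr\{\pi_1(k)\in E\}-C\sqrt{pd\Lambda/N}-1/N.$$
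This bounds the total variation distance between $\pi_1(k)$ and $\pi_2(k)$. By step 1, clipping $\tau_{\pi_a(k)}-\tau_{(k)}$ to $[-r,r]$ changes its mean by at most $1/N$. The absolute value of (10) is therefore at most
$$2r\big(C\sqrt{pd\Lambda/N}+1/N\big)+2/N\le C\Lambda\sqrt{pd}/N.$$

*4. Part (c).* For $1\le s\le k$, form a derived leaderboard whose models are the averages of the $s$-element subsets of the original models. It has at most $J^s$ models, with scores in $[0,1]$. The top $s$ models under $\pi_a$ form a winner of this leaderboard. Lemma B.3, with $\Lambda$ replaced by its upper bound $s\Lambda$, gives
$$\Big|\sum_{i\le s}\big(\mathbb E\tau_{\pi_2(i)}-\mathbb E\tau_{\pi_1(i)}\big)\Big|\le Cs\big(s\Lambda\sqrt p/N+(s\Lambda)^{5/4}N^{-3/4}\big).$$
Subtracting the sums for $s=k$ and $s=k-1$ bounds (10) as claimed, with $k$ in place of $\bar k$. Applying the same argument to the scores $1-Y_{ij}$ gives the bound with $J+1-k$. ∎

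## Appendix C. Extended Related Work

**Selection bias and its targets.** Our target is the true score of the model observed at a given position. It differs from the largest true mean, whose estimation is studied by van Hasselt (2013) and Viakhirev et al. (2026). Berman et al. (2026) relate the two targets through regret. The sampling model, the residual-bias criterion, and inequality (11) follow Xu et al. (2026).

**Limits of evaluation.** Nachum et al. (2025) bound the mean squared error of $k$-fold cross-validation from below. One of their examples uses linear functions over a finite field, where performance changes abruptly with the sample size. Luo and Barber (2024) prove hardness for tests that can only query an unknown algorithm. In our setting the selection rule is ordinary sorting and is known to the analyst, and the estimator is unrestricted.

**Sources of the techniques.** Lemma B.2 builds on the secret sharing of Shamir (1979). Revealing only a function of the inputs of whichever parties appear is the subject of ad hoc private simultaneous messages (Beimel et al., 2017). Our version produces i.i.d. shares, hides the function itself, and has a decoder simple enough for one ranking to execute. Step 1 of Lemma B.1 uses the classical representation of a function of a sum by threshold gates (see Hajnal et al., 1993). Repeating observations to imitate new ones appears in sample amplification (Axelrod et al., 2020). Russo and Zou (2016) control selection bias through mutual information, and the log-sum-exp smoothing in Lemma B.3 is standard (see Chatterjee, 2005).
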